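# Faster R-linear convergence of a multi-step inertial algorithm for ill-conditioned strongly pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $L$-Lipschitz continuous, $\delta$-strongly pseudo-monotone variational inequality over a general closed convex set, the best linear rate known to us is $1-\frac12\sigma+O(\sigma^2)$ per operator evaluation, where $\sigma=\delta/L$. The constant $\frac12$ cannot be improved if pseudo-monotonicity is used only against the solution. We show that it can be improved under the full hypothesis. Our multi-step inertial algorithm uses one evaluation and one projection per iteration. It needs neither $\delta$ nor $L$, only a positive lower estimate of $L$, and its stepsizes stay away from zero. It converges R-linearly with rate $1-c\sigma+O(\sigma^2)$ as $\sigma\to0$. We obtain $c=0.58$ if the operator is monotone near the solution, or if its value at the solution is not orthogonal to all feasible directions. Without either condition we obtain $c=\frac12+10^{-11}$.

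**Keywords:** Multi-step inertia; forward-reflected-backward method; strongly pseudo-monotone mapping; R-linear rate; evaluation complexity

**AMS class:** 65K15; 47J25; 47H05; 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F:C\to H$ is continuous. We study the variational inequality

$$\mathrm{VI}(C,F):\quad\text{find }p\in C\text{ with }\langle Fp,x-p\rangle\ge0\quad\forall x\in C.$$

This problem covers constrained optimization, saddle point problems and many equilibrium models [2]. Among its standard solution methods, the extragradient [3], forward-backward-forward [4] and subgradient extragradient [5] methods evaluate $F$ twice per iteration. Popov's method [6] and the forward-reflected-backward method of Malitsky and Tam [7] evaluate it once.

Our subject is the case where $F$ is $L$-Lipschitz continuous and $\delta$-strongly pseudo-monotone. The solution $p$ is then unique [8], and the projection method with small steps converges linearly [9]. We measure cost by evaluations of $F$. We say that a method has *leading constant* $c$ if its guaranteed rate per evaluation is $1-(c+o(1))\delta/L$ as $\delta/L\to0$. Such a method needs asymptotically about $c^{-1}(L/\delta)\log(1/\epsilon)$ evaluations to reach accuracy $\epsilon$.

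Thong and Vuong [1, Theorems 3.1 and 3.2] proved R-linear convergence of inertial versions of [4] and [5] without knowledge of $L$. Their rates per iteration are at best $1-\tau\delta$, and the limiting stepsize $\tau$ that they guarantee is smaller than $1/L$. Their leading constants are therefore at most $\frac12$. Kotsalis, Lan and Li [10, Theorem 2.3] reach $\frac12$ when $L$ and $\delta$ are known: their one-evaluation method satisfies

$$\|x_{n+1}-p\|^2\le\frac L\delta\Big(1+\frac\delta L\Big)^{1-n}\|x_1-p\|^2 .$$

More recent linear convergence results, under this or related hypotheses, include [11, 12, 13, 14]. Shehu [15] showed that the stepsize bound $1/(2L)$ of [7] is sharp for monotone inclusions. We know of no leading constant above $\frac12$ for general $C$ and nonlinear $F$, even when $F$ is strongly monotone.

The proofs in [1, 10] use only the following consequence of strong pseudo-monotonicity:

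$$\langle Fx,x-p\rangle\ge\delta\|x-p\|^2\quad\forall x\in C.\tag{1.1}$$

Under (1.1) and Lipschitz continuity alone, no deterministic method has a leading constant above $\frac12$ in infinite dimension (Example 4.1).

In this paper we pass this barrier with a multi-step inertial variant of [7]. It keeps the features of [1]: one projection per iteration, no knowledge of $L$ or $\delta$, and stepsizes bounded from below. It needs $F$ only on $C$. If the initial estimate of $L$ does not exceed $L$, Theorem 3.1 gives the following leading constants:

- $0.58$ for problems that are regular in the sense of Definition 2.3, which include all strongly monotone problems;
- $\frac12+10^{-11}$ for all strongly pseudo-monotone Lipschitz problems.

The second gain has no practical value. It shows that, for small $\delta/L$, this class is strictly easier than the class defined by (1.1). Its proof rests on an inequality for five arbitrary points of $C$ (Lemma 3.1).

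Several tools are borrowed. The basic distance identity is that of hybrid proximal extragradient methods [16]. Combining inequalities between iterates several steps apart is the multiplier technique of Zames and Falb [17], brought to optimization in [18]. The sign of the derivative of a pseudo-monotone map in directions orthogonal to its value is classical [19]. Our stepsize rule extends the one in [20, 1].

Sect. 2 collects definitions and elementary facts. The algorithm is stated and analyzed in Sect. 3. Sect. 4 gives two examples against which the rates can be measured.

## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$. The next two facts are standard; see [21].

**Fact 2.1.** *The map $P_C$ is nonexpansive. A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,z-y\rangle\ge0$ for all $y\in C$.*

**Fact 2.2.** *If $\lambda_i\ge0$ and $\sum_i\lambda_i=1$, then for all $x,\xi_i\in H$,*

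$$\Big\|x-\sum_i\lambda_i\xi_i\Big\|^2=\sum_i\lambda_i\|x-\xi_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|\xi_i-\xi_j\|^2 .$$

**Definition 2.1.** *We say that $x_n\to p$ R-linearly with rate $\rho\in(0,1)$ if $\sup_n\rho^{-n}\|x_n-p\|<\infty$.*

**Definition 2.2.** *Let $L,\delta>0$. On $C$, the mapping $F$ is*

1. *$L$-Lipschitz continuous if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in C$;*
2. *monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$;*
3. *$\delta$-strongly pseudo-monotone if, for all $x,y\in C$,*
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge\delta\|x-y\|^2 .$$

**Remark 2.1.** Under 1 and 3, $\mathrm{VI}(C,F)$ has exactly one solution $p$ [8]. Applying 3 to the pair $p,x$ gives (1.1).

**Definition 2.3.** *The problem is called regular if at least one of the following holds:*

- (R1) *$\langle Fp,\bar x-p\rangle>0$ for some $\bar x\in C$;*
- (R2) *$F$ is monotone on the intersection of $C$ with a neighborhood of $p$.*

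**Remark 2.2.** If $C$ has nonempty interior, (R1) just says that $Fp\ne0$. It does not imply (R2), as $C=[0,1]$, $Fx=2-x$ shows.

Condition (R2) holds if $p$ is interior to $C$ relative to its closed affine hull and $F$ is continuously differentiable near $p$. Indeed, (1.1) then gives $\langle F'(p)v,v\rangle\ge\delta\|v\|^2$ for all $v$ parallel to that hull. This covers both examples of [1, Sect. 4].

## 3 R-linear Convergence Analysis

In this section $F$ is $L$-Lipschitz continuous and $\delta$-strongly pseudo-monotone on $C$, and $p$ is the solution of $\mathrm{VI}(C,F)$.

### 3.1 The multi-step inertial algorithm

Besides difference quotients, the algorithm uses a second estimate of $L$. For $\xi_0,\dots,\xi_4\in C$ put

$$u=2(\xi_3-\xi_1),\qquad v=\xi_4-2\xi_2+\xi_0,\qquad P=\sum_{i<j}\|\xi_i-\xi_j\|^2 .$$

Let $\hat u,\hat v,\hat P$ be the same expressions with $F\xi_i$ in place of $\xi_i$, and set

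$$W=\|u\|^2+\|v\|^2,\qquad Q=\langle\hat u,u+v\rangle+\langle\hat v,v-u\rangle,$$

$$\pi(t)=\big(\tfrac{25}{24}W+384P\big)t^2+Qt-384\hat P .$$

Let $\Lambda(\xi_0,\dots,\xi_4)$ be the largest root of $\pi$ if $P>0$, and $0$ otherwise. Since $\pi(0)\le0$, a number $t>0$ satisfies $\pi(t)\ge0$ exactly when $t\ge\Lambda$.

The algorithm switches between two sets of parameters, where $\theta=10^{-10}$:

| Mode | $\mu$ | $\beta$ | $\kappa$ | $(b_1,b_2,b_3,b_4)$ |
|---|---|---|---|---|
| I | $0.58$ | $1/4$ | $1/12$ | $(0.172,\ 0.14125,\ 0.08125,\ 0)$ |
| II | $\frac12+\frac\theta{10}$ | $0$ | $0$ | $\frac\theta{24}(43,\ 2,\ -47,\ -12)$ |

In both modes $b_5=0$. We write $d_n=x_n-x_{n-1}$ and $f_n=Fx_n-Fx_{n-1}$. An index $k$ is called *good* if

$$\langle Fx_k-Fx_{k-j},x_k-x_{k-j}\rangle\ge0\quad\text{for }j=1,2,3.$$

**Algorithm 1.**

**Initialization:** *Choose $x_0\in C$ and $L_0>0$. Put $x_{-4}=\dots=x_{-1}=x_0$ and $n=0$.*

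**Step 1.** *Assign $n$ to mode I if every index $k$ with $n/2\le k\le n$ is good, and to mode II otherwise.*

**Step 2.** *With the parameters of this mode, compute*

$$w_n=x_n+\sum_{j=1}^4\frac{b_j-b_{j+1}}{1+b_1}\,d_{n+1-j},\qquad q_n=\mu Fx_n+\mu(1+\beta)f_n-\kappa(f_n-f_{n-1}),$$

$$x_{n+1}=P_C(w_n-\tau_nq_n),\qquad\text{where }\tau_n=\frac1{(1+b_1)L_n}.$$

**Step 3.** *Evaluate $Fx_{n+1}$. With the convention $0/0=0$, put*

$$L_{n+1}=\max\Big\{L_n,\ \frac{\|f_{n+1}\|}{\|d_{n+1}\|},\ \frac{\|f_{n+1}+f_n\|}{\|d_{n+1}+d_n\|},\ \Lambda(x_{n-3},\dots,x_{n+1})\Big\}.$$

*Increase $n$ by one and return to Step 1.*

**Lemma 3.1.** *For all $\xi_0,\dots,\xi_4\in C$ we have $\Lambda(\xi_0,\dots,\xi_4)\le L$. Consequently the nondecreasing sequence $\{L_n\}$ has a limit $\ell\le\max\{L_0,L\}$, and $\inf_n\tau_n>0$.*

**Proof:** After dividing $F$ by $L$, we may assume $L=1$ and must show $\pi(1)\ge0$. For $|s|,|t|\le\frac18$ the numbers

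$$(\lambda_0,\dots,\lambda_4)=\big(\tfrac18+t,\ \tfrac14-2s,\ \tfrac14-2t,\ \tfrac14+2s,\ \tfrac18+t\big)$$

are convex weights. Hence $\xi(s,t):=\sum_i\lambda_i\xi_i=\xi(0,0)+su+tv$ lies in $C$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u,v\}$, and put $G(s,t)=\Pi F\xi(s,t)$. By Rademacher's theorem, $G$ is differentiable almost everywhere.

Fix an interior point of differentiability, with partial derivatives $G_s,G_t$, and write $\xi=\xi(s,t)$. Choose an angle $\omega$ such that $v'=v\cos\omega-u\sin\omega$ is orthogonal to $F\xi$. Put

$$u'=u\cos\omega+v\sin\omega,\quad G_1=G_s\cos\omega+G_t\sin\omega,\quad G_2=G_t\cos\omega-G_s\sin\omega .$$

Pseudo-monotonicity gives $\langle F(\xi+hv')-F\xi,v'\rangle\ge0$ for small $h>0$, so $\langle G_2,v'\rangle\ge0$. Lipschitz continuity gives $\|G_1-G_2\|\le\|u'-v'\|$. Both $W$ and the left side below are invariant under this rotation. Therefore

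$$\langle G_s,u+v\rangle+\langle G_t,v-u\rangle=\langle G_1-G_2,u'+v'\rangle+2\langle G_2,v'\rangle\ge-\|u'-v'\|\|u'+v'\|\ge-W.\tag{3.1}$$

Next, two applications of Fact 2.2 give Zarantonello's inequality on the whole square:

$$\Big\|F\xi(s,t)-\sum_i\lambda_iF\xi_i\Big\|^2\le\sum_{i<j}\lambda_i\lambda_j\big(\|\xi_i-\xi_j\|^2-\|F\xi_i-F\xi_j\|^2\big)\le\tfrac14(P-\hat P).$$

The function $\sum_i\lambda_iF\xi_i$ is affine in $(s,t)$, with partial derivatives $\hat u$ and $\hat v$. The square has side $\frac14$. Integrating from one side to the opposite side shows that the means of $G_s$ and $G_t$ over the square differ from $\Pi\hat u$ and $\Pi\hat v$ by at most $4(P-\hat P)^{1/2}$.

Averaging (3.1) and using $\|u+v\|+\|v-u\|\le2\sqrt W$, we obtain

$$Q\ge-W-8\sqrt{W(P-\hat P)}\ge-\tfrac{25}{24}W-384(P-\hat P).$$

This is $\pi(1)\ge0$. ∎

### 3.2 Estimates for the two modes

Put $\varphi_n=f_n/\ell$. By Step 3,

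$$\|\varphi_n\|\le\|d_n\|,\qquad\|\varphi_n+\varphi_{n-1}\|\le\|d_n+d_{n-1}\|.\tag{3.2}$$

Define

$$D_n=\sum_{j=0}^3\|d_{n-j}\|^2,\qquad D_n^*=\sum_{j=0}^3(4-j)\|d_{n-j}\|^2,$$

so that

$$D_{n+1}^*-D_n^*=4\|d_{n+1}\|^2-D_n.\tag{3.3}$$

With the parameters of the mode of $n$, let

$$y_n=x_n+\beta d_n,\qquad h_n=\sum_{j=1}^4b_jd_{n+1-j}-\beta d_n,\qquad r_n=h_n-\mu(1+\beta)\varphi_n-\kappa\varphi_{n-1}.$$

If $n$ and $n+1$ have the same mode, put

$$E_n=2\langle r_n,y_{n+1}-y_n\rangle-\|y_{n+1}-y_n\|^2-2\mu\beta(1+\beta)\langle\varphi_{n+1},d_{n+1}\rangle .$$

The next two lemmas provide absolute constants $\varepsilon,K_0>0$ and numbers $S_n$, $n\ge2$, such that

$$\|r_n\|^2\le S_n\le K_0D_n,\tag{3.4}$$

$$E_n\le S_n-S_{n+1}-\varepsilon\|d_{n+1}\|^2\quad\text{whenever }n\text{ and }n+1\text{ have the same mode.}\tag{3.5}$$

**Lemma 3.2.** *For the indices $n\ge2$ of mode I there are numbers $S_n$ satisfying (3.4) and (3.5) with $\varepsilon=0.0006$.*

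**Proof:** In this mode $y_{n+1}-y_n=\frac14(5d_{n+1}-d_n)$ and

$$h_n=-0.078\,d_n+0.14125\,d_{n-1}+0.08125\,d_{n-2},\qquad r_n=h_n-\tfrac{29}{40}\varphi_n-\tfrac1{12}\varphi_{n-1}.$$

Put

$$m_{n,j}=\ell^{-1}\langle Fx_n-Fx_{n-j},x_n-x_{n-j}\rangle,\quad s_n=\|d_n\|^2-\|\varphi_n\|^2\ge0,$$

$$T_n=3d_n+2d_{n-1}+d_{n-2},\qquad U_n=2T_n-13d_{n+1},$$

and define

$$\begin{aligned}
A_n&=\tfrac1{64}\big(\|T_n\|^2+\|2d_n+d_{n-1}\|^2+\|d_n\|^2\big)-\tfrac1{16}\|d_n\|^2-\tfrac12\langle h_n,d_n\rangle,\\
B_n&=\tfrac{137}{240}m_{n,1}+\tfrac5{24}m_{n,2}+\tfrac1{24}\langle\varphi_{n-1},d_n\rangle-\tfrac5{24}\langle\varphi_n,T_n\rangle,\\
S_n&=A_n+B_n+\tfrac{25}{36}\big(\|d_n\|^2+s_{n-1}\big)+0.012\,D_n .
\end{aligned}$$

The upper bound in (3.4) follows from (3.2).

*Proof of (3.5).* Expanding the inner products gives

$$m_{n+1,1}+m_{n+1,2}+m_{n+1,3}-m_{n,1}-m_{n,2}=\langle\varphi_{n+1},T_{n+1}\rangle+\langle2\varphi_n+\varphi_{n-1},d_{n+1}\rangle .$$

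Since $\frac{137}{240}=\frac{29}{80}+\frac5{24}$, the terms of $E_n$ that contain some $\varphi_k$ can therefore be written as

$$\begin{aligned}
&-\big\langle\tfrac{29}{80}\varphi_n+\tfrac1{24}\varphi_{n-1},\,5d_{n+1}-d_n\big\rangle-\tfrac{29}{80}m_{n+1,1}\\
&\qquad=\tfrac5{48}\langle\varphi_n,U_n\rangle-\tfrac5{24}m_{n+1,3}+B_n-B_{n+1}.
\end{aligned}\tag{3.6}$$

Here $m_{n+1,3}\ge0$ because $n+1$ is good. By Young's inequality,

$$\tfrac5{48}\langle\varphi_n,U_n\rangle\le\tfrac{25}{36}\big(\|d_n\|^2-s_n\big)+\tfrac1{256}\|U_n\|^2.\tag{3.7}$$

The remaining terms of $E_n$ satisfy the following exact identity, which is checked by comparing coefficients:

$$\tfrac12\langle h_n,5d_{n+1}-d_n\rangle-\tfrac1{16}\|5d_{n+1}-d_n\|^2+\tfrac1{256}\|U_n\|^2=A_n-A_{n+1}-0.70709375\,\|d_{n+1}\|^2.\tag{3.8}$$

Combine (3.6)–(3.8) with $s_{n-1}\ge0$ and $D_{n+1}\le D_n+\|d_{n+1}\|^2$. Since $0.70709375-\frac{25}{36}-0.012>0.0006$, we obtain (3.5).

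*Proof of the lower bound in (3.4).* Put $X=d_n$, $Y=d_{n-1}$ and $Z=2d_n+d_{n-1}+d_{n-2}$. Then

$$T_n=X+Y+Z,\qquad h_n=-0.2405X+0.06Y+0.08125Z.$$

With $a=\frac{29}{40}$ and $b=\frac1{12}$, (3.2) gives

$$\begin{aligned}
\|a\varphi_n+b\varphi_{n-1}\|^2&=ab\|\varphi_n+\varphi_{n-1}\|^2+a(a-b)\|\varphi_n\|^2-b(a-b)\|\varphi_{n-1}\|^2\\
&\le\|aX+bY\|^2+\tfrac{25}{36}s_{n-1}.
\end{aligned}$$

Since $m_{n,2}\ge0$, it follows that

$$\begin{aligned}
S_n-\|r_n\|^2\ge{}&A_n+\tfrac{25}{36}\|X\|^2+0.012\big(\|X\|^2+\|Y\|^2+\|Z-2X-Y\|^2\big)-\|h_n\|^2\\
&-\|aX+bY\|^2+\big\langle\varphi_n,\tfrac{137}{240}X-\tfrac5{24}T_n+2ah_n\big\rangle+\big\langle\varphi_{n-1},\tfrac1{24}X+2bh_n\big\rangle .
\end{aligned}$$

With coefficients displayed to five decimals, the right side is

$$\begin{aligned}
&0.32248\|X\|^2+0.04471\|Y\|^2+0.02102\|Z\|^2+0.01378\,m_{n,1}+0.01\,m_{n-1,1}\\
&\quad+\langle Y,\,0.01978X-0.12133\varphi_n\rangle+0.00158\langle\varphi_{n-1},X\rangle\\
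&\quad-\langle Z,\,0.01829X+0.09052\varphi_n\rangle-\langle Z,\,0.0025Y-0.01354\varphi_{n-1}\rangle .
\end{aligned}$$

The bounds that follow have margins larger than the rounding errors. Both $n-1$ and $n$ are good, so $m_{n-1,1}\ge0$ and $m_{n,1}=\langle\varphi_n,X\rangle\ge0$. In particular, $\|0.01978X-0.12133\varphi_n\|\le0.123\|X\|$.

Write $x,y,z$ for the norms of $X,Y,Z$. Using (3.2) and then minimizing over $x$, we get

$$\begin{aligned}
S_n-\|r_n\|^2&\ge0.322x^2+0.0447y^2+0.021z^2-0.125xy-0.109xz-0.0161yz\\
&\ge0.0325y^2-0.0373yz+0.0117z^2 .
\end{aligned}$$

This is nonnegative, because $0.0373^2<4\cdot0.0325\cdot0.0117$. ∎

In mode II no monotonicity is available, and the estimate $\Lambda$ takes its place.

**Lemma 3.3.** *For the indices $n\ge2$ of mode II there are numbers $S_n$ satisfying (3.4) and (3.5) with $\varepsilon=\theta/20$.*

**Proof:** In this mode $r_n=h_n-\mu\varphi_n$ and

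$$E_n=2\langle h_n,d_{n+1}\rangle-2\mu\langle\varphi_n,d_{n+1}\rangle-\|d_{n+1}\|^2 .$$

Put $e_k=\varphi_k+d_{k+1}$ and

$$V_n=\sum_{j=0}^3\|e_{n-j}\|^2,\qquad V_n^*=3\|e_{n-1}\|^2+2\|e_{n-2}\|^2+\|e_{n-3}\|^2 .$$

Then $V_n=4\|e_n\|^2+V_n^*-V_{n+1}^*$.

Give the subscript $n$ to the quantities of Sect. 3.1 formed from $x_{n-4},\dots,x_n$. Thus

$$u_n=2(d_{n-1}+d_{n-2}),\qquad v_n=d_n+d_{n-1}-d_{n-2}-d_{n-3}.$$

Since $\ell\ge\Lambda(x_{n-4},\dots,x_n)$,

$$0\le Q_n/\ell+\tfrac{25}{24}W_n+384\big(P_n-\hat P_n/\ell^2\big).\tag{3.9}$$

We substitute $\varphi_k=e_k-d_{k+1}$ in (3.9). By the Cauchy–Schwarz inequality,

$$\|\hat u_n/\ell+u_{n+1}\|^2\le8V_n,\qquad\|\hat v_n/\ell+v_{n+1}\|^2\le4V_n,\qquad\|v_n\pm u_n\|^2\le12D_n .$$

Hence

$$Q_n/\ell\le-\langle u_{n+1},u_n+v_n\rangle-\langle v_{n+1},v_n-u_n\rangle+17\sqrt{V_nD_n}.$$

For any four vectors $c_1,\dots,c_4$, the Cauchy–Schwarz inequality also gives

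$$\sum_{0\le i<j\le4}\|c_{i+1}+\dots+c_j\|^2\le15\sum_k\|c_k\|^2 .$$

Applying this to the $d_k$ and to the $e_k$, we find $D_n\le P_n\le15D_n$ and

$$\hat P_n/\ell^2\ge P_{n+1}-30\sqrt{V_nD_{n+1}}.$$

Define

$$J_n=\langle u_{n+1},u_n+v_n\rangle+\langle v_{n+1},v_n-u_n\rangle-\tfrac{25}{24}W_n .$$

Inserting the two estimates into (3.9) and using Young's inequality yields

$$\begin{aligned}
J_n&\le384(P_n-P_{n+1})+11537\sqrt{V_n\big(D_n+\|d_{n+1}\|^2\big)}\\
&\le384(P_n-P_{n+1})+\tfrac1{20}\big(D_n+\|d_{n+1}\|^2\big)+10^9V_n .
\end{aligned}\tag{3.10}$$

Now expand $J_n$ into monomials $\langle d_i,d_{i-j}\rangle$ with $n-3\le i-j\le i\le n+1$. For $j=0,\dots,4$, the coefficients of the monomials of lag $j$ add up to

$$(13,14,-4,-6,-1)-\tfrac{25}{24}(12,10,-4,-2,0)=\big(\tfrac12,\tfrac{43}{12},\tfrac2{12},-\tfrac{47}{12},-1\big).$$

The last four entries are $2b_j/\theta$. The absolute values of all coefficients add up to at most $24+24+\frac{25}{24}\cdot32<82$.

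For fixed $k$ and $j$ with $k+j\le4$, we have

$$\langle d_{n+1-k},d_{n+1-k-j}\rangle=\langle d_{n+1},d_{n+1-j}\rangle+a_n-a_{n+1},\qquad a_n:=\sum_{i=n+1-k}^n\langle d_i,d_{i-j}\rangle,$$

and $|a_n|\le D_n$. Consequently

$$J_n=\tfrac12\|d_{n+1}\|^2+\tfrac2\theta\langle h_n,d_{n+1}\rangle+A_n'-A_{n+1}',\qquad|A_n'|\le82D_n.\tag{3.11}$$

Put $R_n=384P_n-A_n'+\frac1{20}D_n^*+10^9V_n^*$. From (3.3), (3.10) and (3.11),

$$2\langle h_n,d_{n+1}\rangle\le-\tfrac\theta4\|d_{n+1}\|^2+0.4\|e_n\|^2+\theta(R_n-R_{n+1}).$$

By (3.2),

$$-2\mu\langle\varphi_n,d_{n+1}\rangle\le\mu\big(\|d_n\|^2+\|d_{n+1}\|^2-\|e_n\|^2\big).$$

Add these two inequalities. Since $\mu>0.4$ and $2\mu-1-\theta/4=-\theta/20$, we obtain (3.5) with

$$S_n=\mu\|d_n\|^2+\theta R_n .$$

The upper bound in (3.4) follows from (3.2). For the lower bound, note that $R_n\ge300D_n$ and $\|h_n\|\le3\theta\sqrt{D_n}$. Therefore

$$\|r_n\|^2\le\big(\mu\|d_n\|+3\theta\sqrt{D_n}\big)^2\le(\mu+0.03\theta)\big(\mu\|d_n\|^2+300\theta D_n\big)\le S_n .\qquad∎$$

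### 3.3 The linear rate

From now on

$$\sigma=\frac{\delta}{\max\{L_0,L\}},\qquad\Omega_n=\|x_n-p\|^2+D_n,\qquad g_n=\frac1\ell\langle Fx_n,x_n-p\rangle .$$

By (1.1) and Lemma 3.1, $g_n\ge\sigma\|x_n-p\|^2$. Take $\varepsilon=\theta/20$ in both modes. For $n\ge2$, with the parameters of the mode of $n$, put $z_n=y_n+r_n$ and

$$\Gamma_n=\|z_n-p\|^2-\|r_n\|^2+S_n+2\mu\beta g_n+\tfrac\varepsilon5D_n^* .$$

In estimates indexed by $n$, the constants in $O(\cdot)$ may depend on the problem and on $L_0$, but not on $n$.

**Lemma 3.4.** *There is an absolute constant $K'$ such that the following hold.*

*(a) $\Gamma_n\ge0$, $\Omega_n=O(\Gamma_n)$ and $\Gamma_{n+1}=O(\Gamma_n)$.*

*(b) $\langle Fx_{n+1},x-x_{n+1}\rangle\ge-O(\sqrt{\Omega_n})\,\|x-x_{n+1}\|$, uniformly in $x\in C$.*

*(c) Along the indices $n$ for which $n$ and $n+1$ have the same mode,*

$$\Big(1+\frac{2\mu\sigma}{1+K'\sigma}\Big)\Gamma_{n+1}\le(1+o(1))\Gamma_n\qquad(n\to\infty).$$

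**Proof:** By (3.4), $\|z_n-x_n\|^2$ is at most an absolute multiple of $D_n$, and

$$\Gamma_n\ge\|z_n-p\|^2+2\mu\beta g_n+\tfrac\varepsilon5D_n .$$

Hence $\Omega_n+\beta g_n=O(\Gamma_n)$. Young's inequality and $2\mu\beta\le1$ also give an absolute constant $K_1$ such that

$$\Gamma_n\le(1+s)\|x_n-p\|^2+g_n+K_1(1+1/s)D_n\quad\forall s>0.\tag{3.12}$$

We have $p=P_C(p-\tau_n\mu Fp)$ and $\tau_n\le1/L_0$. Nonexpansiveness of $P_C$ therefore yields

$$\|x_{n+1}-p\|\le\|w_n-p\|+\tau_n\|q_n-\mu Fp\|=O(\sqrt{\Omega_n}),$$

so $\Omega_{n+1}=O(\Omega_n)$. By Fact 2.1, the vector $\nu_n=(1+b_1)(w_n-\tau_nq_n-x_{n+1})$ satisfies

$$\langle\nu_n,x_{n+1}-x\rangle\ge0\quad\forall x\in C.\tag{3.13}$$

Moreover $\|L_n\nu_n+\mu Fx_{n+1}\|=O(\sqrt{\Omega_n})$, which proves (b). Taking $x=p$ in (b) gives $g_{n+1}=O(\Omega_n)$. Now (3.12) with $s=1$ gives $\Gamma_{n+1}=O(\Omega_n)$, and (a) follows.

For (c), the definitions give

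$$z_{n+1}-z_n=(1+b_1)(x_{n+1}-w_n)-\mu(1+\beta)(\varphi_{n+1}-\varphi_n)-\kappa(\varphi_n-\varphi_{n-1}).$$

With $\tilde q_n=\mu(Fx_{n+1}+\beta f_{n+1})$, this becomes

$$z_n-z_{n+1}=\nu_n+\frac{\tilde q_n}\ell+\Big(\frac1{L_n}-\frac1\ell\Big)q_n.\tag{3.14}$$

We pair each of these three terms with $y_{n+1}-p$. First, (3.13) with $x=p$ and $x=x_n$ gives $\langle\nu_n,y_{n+1}-p\rangle\ge0$. Second, direct expansion gives

$$\frac1\ell\langle\tilde q_n,y_{n+1}-p\rangle=\mu\big[(1+\beta)g_{n+1}-\beta g_n+\beta(1+\beta)\langle\varphi_{n+1},d_{n+1}\rangle\big].$$

This quantity is $O(\Gamma_n)$, and $\|q_n-\tilde q_n\|=O(\sqrt{\Omega_n})$. Since $L_n\to\ell$, the third term of (3.14) contributes $o(1)\Gamma_n$.

Insert these facts into the identity

$$\|z_{n+1}-p\|^2-\|r_{n+1}\|^2=\|z_n-p\|^2-\|r_n-(y_{n+1}-y_n)\|^2-2\langle z_n-z_{n+1},y_{n+1}-p\rangle .$$

Using the definition of $E_n$, and then (3.5) and (3.3), we obtain

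$$\Gamma_{n+1}+2\mu g_{n+1}+\tfrac\varepsilon5D_{n+1}\le(1+o(1))\Gamma_n.\tag{3.15}$$

Finally, let $K_2=10K_1/\varepsilon$ and take $s=K_2\sigma$ in (3.12). Since $\|x_{n+1}-p\|^2\le g_{n+1}/\sigma$ and $\mu\le1$,

$$\frac{2\mu\sigma}{1+(K_2+1)\sigma}\,\Gamma_{n+1}\le2\mu g_{n+1}+\tfrac\varepsilon5D_{n+1}.$$

Together with (3.15), this proves (c) with $K'=K_2+1$. ∎

The last lemma shows that, under (R1), $F$ is monotone on approximate solutions.

**Lemma 3.5.** *Assume (R1). There is $\eta>0$ such that $\langle Fx-Fy,x-y\rangle\ge0$ whenever $x,y\in C$ lie within distance $\eta$ of $p$ and*

$$\min\{\langle Fx,y-x\rangle,\ \langle Fy,x-y\rangle\}\ge-\eta\|x-y\|.$$

**Proof:** Let $\gamma=\langle Fp,\bar x-p\rangle>0$ and $x\ne y$. By strong pseudo-monotonicity, one of the two inner products in the minimum is negative. By symmetry we may assume that $\langle Fy,x-y\rangle<0$.

For small $\eta$ we have $\langle Fy,\bar x-x\rangle\ge\gamma/2$, and then

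$$0<t:=\frac{-\langle Fy,x-y\rangle}{\langle Fy,\bar x-x\rangle}\le\frac{2\eta}\gamma\|x-y\|\le1 .$$

The point $x'=x+t(\bar x-x)$ lies in $C$ and satisfies $\langle Fy,x'-y\rangle=0$. Hence

$$\langle Fx'-Fy,x'-y\rangle\ge\delta\|x'-y\|^2 .$$

Also $\|x'-x\|\le\eta'\|x-y\|$, where $\eta'=2\eta(\|\bar x-p\|+\eta)/\gamma<1$ for small $\eta$. By Lipschitz continuity,

$$\langle Fx-Fy,x-y\rangle\ge\big[\delta(1-\eta')^2-L\eta'(2+\eta')\big]\|x-y\|^2 .$$

The bracket is positive when $\eta$ is small. ∎

We can now prove the main result.

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $F$ be $L$-Lipschitz continuous and $\delta$-strongly pseudo-monotone on $C$, and let $\{x_n\}$ be generated by Algorithm 1. Put $\sigma=\delta/\max\{L_0,L\}$ and*

$$\rho(c)=\Big(1+\frac{2c\sigma}{1+K\sigma}\Big)^{-1/2},$$

*so that $\rho(c)=1-c\sigma+O(\sigma^2)$ as $\sigma\to0$.*

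*(i) The sequence $\{x_n\}$ converges R-linearly to the solution $p$ with rate $\rho(\frac12+10^{-11})$.*

*(ii) If the problem is regular, it converges R-linearly with rate $\rho(0.58)$.*

**Proof:** Suppose that $n-1$ has mode I and $n$ has mode II. Then $n$ is not good, so all indices from $n$ to $2n$ have mode II. Hence the mode changes only $O(\log N)$ times in the first $N$ iterations.

Apply Lemma 3.4(a) at these changes and Lemma 3.4(c) at all other indices. Both modes have $\mu\ge c:=\frac12+10^{-11}$, so

$$\limsup_{N\to\infty}\Omega_N^{1/N}\le\limsup_{N\to\infty}\Gamma_N^{1/N}\le\Big(1+\frac{2c\sigma}{1+K'\sigma}\Big)^{-1}.\tag{3.16}$$

With $K=K'+1$, the right side is strictly smaller than $\rho(c)^2$. This proves (i).

For (ii), we show that all large indices are good. Under (R2) this follows from $x_n\to p$. Under (R1), since $\Omega_n\to0$, Lemma 3.4(b) shows that the pairs $x_k,x_{k-j}$, $j=1,2,3$, satisfy the hypotheses of Lemma 3.5 for large $k$.

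Thus all large indices have mode I. Consequently (3.16) holds with $c=0.58$, which proves (ii). ∎

**Remark 3.1.** (i) Any nonzero quotient $\|Fx-Fy\|/\|x-y\|$ can serve as $L_0$. It satisfies $L_0\le L$, and then $\sigma=\delta/L$.

(ii) The constant $K$ produced by the proof is very large. Theorem 3.1 therefore improves on [1, 10] only when $\delta/L$ is sufficiently small. As in [1], the factor in front of $\rho^n$ depends on the problem and the initial data. The comparison concerns evaluations of $F$, and we claim no improvement per projection.

(iii) We do not claim that either leading constant is optimal. In particular, we do not know whether $0.58$ can be reached without regularity.

## 4 Examples

Both examples are analytic. The first shows that Theorem 3.1 cannot be derived from (1.1). It is a resisting-oracle argument in the manner of Nemirovsky and Yudin [22], included only for comparison.

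**Example 4.1.** *Let $\dim H=\infty$, $\sigma=\delta/L$ and $\varrho=\sqrt{1+\sigma^2/4}-\sigma/2$. Consider a deterministic method that starts at $0$ and accesses the problem through evaluations of $F$, with finitely many projections onto $C$ before each evaluation. Let $a_N$ be its output after $N$ evaluations. Then some problem with an $L$-Lipschitz continuous $F:H\to H$ and a solution $p\ne0$ satisfying (1.1) has*

$$\|a_N-p\|\ge\varrho^N\|p\|\quad\forall N\ge1 .$$

For an orthonormal sequence $\{\zeta_k\}_{k\ge1}$ put

$$C=\Big\{\sum_kt_k\zeta_k:\ 0\le t_k\le\varrho^k\Big\},\qquad Fx=-L\Big(\zeta_1+\sum_k\langle x,\zeta_k\rangle\zeta_{k+1}\Big),\qquad p=\sum_k\varrho^k\zeta_k .$$

Write $x\in C$ as $x=p-\sum_ks_k\zeta_k$ with $0\le s_k\le\varrho^k$, and set $s_0=0$. Then $\langle Fp,x-p\rangle=L\sum_k\varrho^{k-1}s_k\ge0$, so $p$ is a solution. Since $\varrho^{-1}-\varrho=\sigma$,

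$$\langle Fx,x-p\rangle=L\sum_k(\varrho^{k-1}-s_{k-1})s_k\ge L\sum_k(\varrho^{k-1}s_k-\varrho^ks_{k-1})=\delta\sum_k\varrho^ks_k\ge\delta\|x-p\|^2 .$$

Choose $\zeta_N$ when the $N$-th evaluation is requested. Take it orthogonal to the earlier $\zeta_k$, to all earlier outputs, and to all points queried so far, including the current one. Every answer, for $F$ or for $P_C$, then depends only on vectors already chosen. Finally, $a_N\perp\zeta_k$ for $k>N$, so

$$\|a_N-p\|^2\ge\sum_{k>N}\varrho^{2k}=\varrho^{2N}\|p\|^2 .$$

For small $\sigma$ we have $\rho(\frac12+10^{-11})<1-\sigma/2<\varrho$. With $L_0\le L$, Algorithm 1 thus has, on every strongly pseudo-monotone problem with these constants, a rate that no deterministic method can guarantee under (1.1) alone.

**Example 4.2.** *Let $C=H=\mathbb R^2$, identified with $\mathbb C$. Consider the method of [7] without inertia,*

$$x_{n+1}=x_n-\frac\mu L(2Fx_n-Fx_{n-1}),\qquad\mu>0\text{ fixed}.$$

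*Its leading constant on strongly monotone linear problems is at most $1/\sqrt3<0.58$.*

This is a standard eigenvalue computation. For $Fx=\delta x$, the recursion has the characteristic root

$$\tfrac12\Big(1-2\mu\sigma+\sqrt{1+4\mu^2\sigma^2}\Big)\ge1-\mu\sigma,$$

so the leading constant is at most $\mu$.

For $Fx=iLx$ and $\mu>1/\sqrt3$, the root $\frac12\big(1-i(2\mu+\sqrt{4\mu^2-1})\big)$ has modulus greater than one. By continuity, the method is then unstable for $Fx=(\delta+i\sqrt{L^2-\delta^2})x$ when $\delta/L$ is small.

Hence the constant $0.58$, which Theorem 3.1(ii) gives for arbitrary $C$, cannot be reached by enlarging the constant stepsize of this method, even without constraints.
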